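\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\title{\Large Nearly Minimax Confidence Bands by Linear Programming:\\ Gaussian Models with Arbitrary Polyhedral Shape Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study simultaneous inference on $N$ linear features of a regression function in a Gaussian model with known covariance, under an arbitrary finite system of linear inequality restrictions. We construct a confidence band with finite-sample coverage by solving polynomially many linear programs. Its worst-case expected width is within a factor of order $(\log\log N)^{3/2}$ of the smallest attainable by any valid band. No symmetry of the restrictions is needed. The Bonferroni construction guarantees a factor of order $\sqrt{\log N}$, and we show that every band obtained by inverting a fixed acceptance region can lose almost that much, even in monotone regression. Our band also adapts. Given $M$ polyhedral submodels, it attains the same factor simultaneously on their neighborhoods of radius $\sqrt{\log(eNM)}$ standard errors, while remaining valid on the whole model. For a scalar parameter, such as the effect in a regression kink design, the factor is a constant that depends only on the confidence level.
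\begin{description}
\item[Keywords:] linear programming, shape restriction, confidence band, minimax width, adaptation, regression kink design.
\item[JEL Classification:] C12, C14, C61
\end{description}
\end{abstract}

\section{Introduction}

Linear programming makes inference under shape restrictions easy to compute. Chiang, Kato, Sasaki and Ura (2021) bound a supremum test statistic by its critical value, add the shape restrictions and bounds on the approximation error, and optimize each feature of interest over the resulting polyhedron. They prove that the band has correct asymptotic coverage. The purpose of imposing shape restrictions, however, is to obtain a narrow band. This raises a question that their paper leaves open: can linear programming extract essentially all the information in the restrictions, whatever the restrictions are?

We show that it can, up to an iterated logarithm, in the Gaussian model with known covariance. For any polyhedral restrictions and any $N$ linear features, we construct a valid band whose worst-case expected width is at most
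$$
C\,\{\log\log(16N)\}^{3/2}
$$
times the minimax width. The benchmark allows all valid bands, regardless of computational cost. The constant $C$ depends only on the confidence level. The band is the projection of a polyhedron of the same form as in Chiang et al.\ (2021). What changes is the test statistic, which is selected from an independent part of the data by polynomially many further linear programs.

Shape restrictions often help at some regression functions but not in the worst case. Our theorem therefore lets the researcher list $M$ polyhedral submodels at which a narrow band is wanted. They need not be nested, and coverage does not require any of them to be true. On a neighborhood of each submodel, of radius $\sqrt{\log(eNM)}$ standard errors, the band is within the same factor of the minimax band of a researcher who knows that the truth lies in that neighborhood. The factor does not depend on $M$.

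The closest earlier results are the following. For one linear functional over a convex class, Donoho (1994) shows that intervals based on affine estimators are minimax up to a constant. Cai and Low (2004) and Armstrong and Koles\'ar (2018) study intervals directed at convex submodels. Juditsky and Nemirovski (2020) design the test statistic of a polyhedral estimate. For the supremum norm they treat the functionals one at a time and apply a union bound. These constructions, combined by Bonferroni's inequality, give the factor $\sqrt{\log(eNM)}$ in our problem. To our knowledge, this is the best previous guarantee for a tractable method under general restrictions. For monotone or convex functions, sharper optimality results are available in D\"umbgen (2003), Cai, Low and Xia (2013), and Datta, Mukherjee and Sen (2024). Neykov (2025) gives tractable, nearly minimax estimators under Euclidean loss for certain symmetric convex bodies. Linear programs for shape-restricted inference also appear in Davies, Kovac and Meise (2009) and Freyberger and Horowitz (2015).

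The improvement over Bonferroni cannot come from a better fixed statistic. In a monotone regression, we show that every band that inverts a fixed acceptance region loses a factor of order at least $\sqrt{\log N/\log\log N}$.

Our procedure has two ingredients. The first is a pruning step. Near any given mean vector, linear programs find about $\sqrt N$ features that determine all the others, up to terms that can be estimated accurately. If no such subset existed, every valid band would be wide. The subset depends on the mean vector, which may be impossible to estimate well in Euclidean norm. The second ingredient avoids estimating it. We generate a sequence of forecasts of the mean such that the relations found by pruning at the forecasts are, on average, nearly tight at the truth. About $\log\log N$ repetitions eliminate all the features.

Both ingredients borrow known ideas. The counting argument for pruning adapts the convex separation argument of Artstein, Milman, Szarek and Tomczak-Jaegermann (2004), and its iteration is a form of chaining. Choosing forecasts to defeat a family of tests is the idea of defensive forecasting (Vovk, Takemura and Shafer, 2005; see also Noarov, Ramalingam, Roth and Xie, 2023). We implement it with exponential weights (Freund and Schapire, 1999), online gradient steps (Zinkevich, 2003), and a device of Cutkosky and Orabona (2018) for handling constraints.

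Section \ref{sec:method} describes the model and the procedure. Section \ref{sec:theory} states the main theorem, and Section \ref{sec:limits} gives two lower bounds. Section \ref{sec:rkd} treats the regression kink design. Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a finite set. The letter $C$ denotes absolute constants, and $C_\alpha$ denotes constants that depend only on $\alpha$.

\section{Inference Method}\label{sec:method}

We observe
$$
Y\sim N(\beta,I_k),\qquad g=(\beta,\theta)\in S\subset\R^k\times\R^N,
$$
and the parameter of interest is $\theta$. The known set $S$ collects all the restrictions. We do not require $\theta$ to be a function of $\beta$. The researcher also supplies submodels $G_1,\dots,G_M$. The choice $M=1$ and $G_1=S$ is allowed.

\begin{assumption}\label{assn}
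(a) The sets $S$ and $G_1,\dots,G_M\subset S$ are nonempty polyhedra, described by linear inequalities in $g$ and possibly in auxiliary variables. The total number of variables and inequalities is $s$.
(b) The vector $\theta$ is not constant on $S$, and $\{\theta:(\beta,\theta)\in S\}$ is bounded for every $\beta$.
(c) $0<\alpha\le1/4$.
\end{assumption}

Part (b) only excludes cases in which the best width is zero or infinite. To obtain the setting of Chiang et al.\ (2021), take fixed regressors and normal errors with known variances. Let $\hat\gamma$ be the least squares coefficient on a sieve $p_{1:k}$, let $\Sigma$ be its covariance matrix, and put $Y=\Sigma^{-1/2}\hat\gamma$. Then $S$ consists of the pairs $(\Sigma^{-1/2}\gamma,\theta)$ such that
$$
\big|[\mathbf A_0p_{1:k}^T](w_0)\gamma-\theta(w_0)\big|\le\delta_0(w_0),\qquad [\mathbf A_1p_{1:k}^T](w_1)\gamma\le\delta_1(w_1)
$$
for $w_0$ and $w_1$ in finite grids. Here $\mathbf A_0$ defines the features, $\mathbf A_1$ defines the shape restrictions, and $\delta_0,\delta_1$ bound the approximation errors.

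A band $CB$ is a random, possibly randomized, product of $N$ intervals. Its width, $\mathrm{wd}(CB)$, is the length of its longest side, or zero if it is empty. It is \emph{valid on} $F\subset S$ if $\PP_g(\theta\in CB)\ge1-\alpha$ for all $g\in F$. The minimax width on $F$ is
$$
w^*(F)=\inf_{CB\text{ valid on }F}\ \sup_{g\in F}E_g[\mathrm{wd}(CB)].
$$
The neighborhoods of the submodels are the convex sets
$$
S_i=\{g\in S:\ |\beta-\beta'|\le\Lambda\text{ for some }g'\in G_i\},\qquad\Lambda=\sqrt{\log(eNM)}.
$$

\subsection{Preliminaries}

Ben-Tal and Nemirovski (2001, Theorem 1.1) construct a polytope that contains the Euclidean unit ball of $\R^k$, lies in the ball of radius $2$, and is described by $O(k)$ inequalities in $O(k)$ variables, including auxiliary ones. Let $Q$ be its intersection with its negative, and put $\nu(x)=\max_{h\in Q}h^Tx$. Then $\nu$ is a norm with
$$
|x|\le\nu(x)\le2|x|.
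$$
Let $K=\{\beta:(\beta,\theta)\in S\text{ for some }\theta\}$ and define
$$
d(y)=\min_{b\in K}\nu(y-b),\qquad d_i(y)=\min_{g\in G_i}\nu(y-\beta).
$$
These functions are convex, and their subgradients have norm at most $2$. A minimizer and a subgradient are obtained from a linear program and its dual.

We split Gaussian observations in the usual way. Suppose that $X\sim N(\beta,\tau^2I_k)$, and let $Z_1,\dots,Z_q$ be independent standard normal vectors, independent of $X$, with average $\bar Z$. Then the vectors $X+\tau\sqrt q\,(Z_l-\bar Z)$ are independent and $N(\beta,q\tau^2I_k)$.

Let $J$ be the least nonnegative integer with $16\cdot2^J\ge\log N$. Set
$$
L_m=16\cdot2^{J-m}\quad(0\le m\le J),\qquad \sigma=\sqrt{J+3},\qquad n=\lceil48^2k\Lambda^2\rceil,\qquad D=2\sigma\sqrt k.
$$
Note that $16\le L_m\le16\Lambda^2$.

\subsection{Pruning}

Pruning takes a point $b\in K$, a set $A\subset\{1,\dots,N\}$ of features, and a level $L\in\{L_0,\dots,L_J\}$. Put
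$$
\rho=\sigma\sqrt L,\qquad T=\{g\in S:\nu(\beta-b)\le\rho\},\qquad\Omega=\max_{g,g'\in T}\|\theta-\theta'\|_\infty.
$$
Assumption \ref{assn} gives $0<\Omega<\infty$, and $\Omega$ is computed by $2N$ linear programs.

A \emph{pass at scale} $r>0$ starts from $B=\emptyset$ and visits each $j\in A$ in turn. It solves
\begin{equation}\label{eq:prune}
\begin{aligned}
\min_{\lambda,u^+,u^-}\quad&u^+(b)+u^-(b)\\
\text{s.t.}\quad&\pm(\theta_j-\lambda^T\theta)\le u^\pm(\beta)\quad\text{for all }(\beta,\theta)\in S,
\end{aligned}
\end{equation}
where $\lambda\in\R^N$ is supported on the current $B$, $\|\lambda\|_1\le1$, and $u^\pm$ are affine functions with gradients in $(r/\rho)Q$. By Farkas' lemma, this is a linear program with $O(s)$ variables and constraints. If it is feasible with value at most $r$, we record a solution $(\lambda_j,u_j^+,u_j^-)$. Otherwise we add $j$ to $B$, let $\lambda_j$ be the $j$-th unit vector, and put $u_j^\pm=0$.

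If $L=16$, pruning consists of one pass at $r=\Omega$. If $L\ge32$, it makes passes at $r=2^l\Omega/\sqrt L$ for $l=0,1,\dots$ and stops at the first pass that ends with $|B|\le e^{L/2}/L$. Lemma \ref{lem:prune} below shows that $B$ is empty whenever $r\ge\Omega$, so pruning terminates. Its output is that of the last pass. With $\Delta_j=u_j^++u_j^-$, the output satisfies
\begin{equation}\label{eq:output}
|\nabla u_j^\pm|\le2r/\rho,\qquad\Delta_j(b)\le r,\qquad\Delta_j\ge0\text{ on }K.
\end{equation}

\subsection{The Band}

\begin{algorithm}\leavevmode
\begin{enumerate}
\item Split $Y$ into $J+3$ independent $N(\beta,\sigma^2I_k)$ vectors $Y^{\rm init},Y^{(0)},\dots,Y^{(J)},Y^{\rm fin}$. Let $A_0=\{1,\dots,N\}$, and let $H$ be a matrix with no rows.
\item For each stage $m=0,\dots,J$, put $L=L_m$ and $\rho=\sigma\sqrt L$, and do the following.
\begin{enumerate}
\item Split $Y^{(m)}$ into independent $N(\beta,n\sigma^2I_k)$ vectors $X_1,\dots,X_n$. Create one \emph{test} $c$ for each feature in $A_m$, with rate $\omega_c=\sqrt L$, and one for each submodel, with rate $\omega_c=\Lambda$. Set $W_{c,0}=e^{-\omega_c^2}$ and $y_1=Y^{\rm init}$.
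\item For each round $t=1,\dots,n$, find a forecast $b_t\in K$ with $\nu(y_t-b_t)=d(y_t)$ and a subgradient $\psi_t$ of $d$ at $y_t$. Prune $A_m$ at $b_t$ and level $L$, obtaining $r_t$, $B_t$, $\lambda_{j,t}$, $u_{j,t}^\pm$ and $\Delta_{j,t}$. Define
$$
a_{c,t}=\begin{cases}\rho\,\nabla\Delta_{j,t}/(4r_t)&\text{if $c$ tests feature }j,\\ -\tfrac12\times(\text{a subgradient of $d_i$ at }b_t)&\text{if $c$ tests submodel }i,\end{cases}
$$
and
$$
v_t=\frac{\sum_cW_{c,t-1}\,\omega_c\,a_{c,t}}{4\Lambda\sum_cW_{c,t-1}}.
$$
Let $y_{t+1}$ be the Euclidean projection of $y_t+\frac{D}{3\sqrt n}(v_t-\psi_t)$ onto the ball with center $y_1$ and radius $D$. Update
$$
W_{c,t}=W_{c,t-1}\exp\left\{\frac{\omega_c}{n\sigma}\,a_{c,t}^T(X_t-b_t)-\frac{\omega_c^2}{2n}\right\}.
$$
\item Draw $L$ rounds independently and uniformly from $\{1,\dots,n\}$. Let $A_{m+1}$ be the union of the sets $B_t$ over the drawn rounds. For every drawn $t$, every $j\in A_m$, and each nonzero $h\in\{\nabla u_{j,t}^+,\nabla u_{j,t}^-\}$, append to $H$ the row
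$$
\frac{h^T}{\sigma z_m|h|},\qquad z_m=\sqrt{4L_m+2\log(1/\alpha)}.
$$
\end{enumerate}
\item For $j=1,\dots,N$, minimize and maximize $\theta_j$ subject to
\begin{equation}\label{eq:final}
(\beta,\theta)\in S,\qquad\|H(Y^{\rm fin}-\beta)\|_\infty\le1.
\end{equation}
The optimal values are the endpoints of the band $\widehat{CB}$, which is empty if \eqref{eq:final} is infeasible.
\end{enumerate}
\end{algorithm}

Ties among solutions are broken by any fixed measurable rule. The algorithm does not need to know any minimax width.

\section{Size Control and Width}\label{sec:theory}

The following theorem is our main result. Its proof is in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that $Y\sim N(\beta,I_k)$ and that Assumption \ref{assn} holds.
\begin{enumerate}
\item[(a)] The band $\widehat{CB}$ is valid on $S$.
\item[(b)] For every $i=1,\dots,M$,
$$
\sup_{g\in S_i}E_g[\mathrm{wd}(\widehat{CB})]\le C_\alpha\{\log\log(16N)\}^{3/2}\,w^*(S_i).
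$$
\item[(c)] The algorithm solves at most $Ck(N+M)\log^2(eNM)$ linear programs. Each has at most $C\{s+N\log(eN)\}$ variables and constraints. The remaining work consists of polynomially many arithmetic operations, evaluations of elementary functions, and random draws.
\end{enumerate}
\end{theorem}

If $G_1=S$, then $S_1=S$, and part (b) says that $\widehat{CB}$ is nearly minimax on the whole model. For any other submodel, the competitor in $w^*(S_i)$ only needs to be valid on $S_i$ and may be chosen separately for each $i$. The one band $\widehat{CB}$ is valid on $S$ and competes with all of them.

The theorem also covers confidence regions measured in any norm, although the computation is then exponential in the dimension of $\theta$.

\begin{corollary}\label{cor:norm}
Under the conditions of Theorem \ref{thm:main}, let $\|\cdot\|$ be any norm on $\R^N$. There is a polyhedral confidence region for $\theta$, valid on $S$, whose worst-case expected $\|\cdot\|$-diameter over $S$ is at most $C_\alpha\{\log(N+1)\}^{3/2}$ times that of any other region valid on $S$. It is obtained by applying the algorithm to at most $5^N$ linear combinations of $\theta$.
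\end{corollary}

\section{Lower Bounds for Fixed Statistics and Smaller Neighborhoods}\label{sec:limits}

Say that a band \emph{inverts a fixed acceptance region} if it contains
$$
\{\theta:\ (\beta,\theta)\in S\text{ and }Y-\beta\in\mathcal A\text{ for some }\beta\},
$$
where $\mathcal A\subset\R^k$ is a Borel set of standard Gaussian measure at least $1-\alpha$. The set $\mathcal A$ may be tailored to $S$ and need not be convex. With known covariance, the band of Chiang et al.\ (2021) has this form, as does its analogue for any other fixed function of $Y-\beta$.

The next theorem shows that Theorem \ref{thm:main} is out of reach for such bands. It also shows that the radius $\Lambda$ cannot be replaced by one of smaller order than $\sqrt{\log M}$.

\begin{theorem}\label{thm:lower}
Let $0<\alpha\le1/4$.
\begin{enumerate}
\item[(a)] For every $N\ge16$ there is a bounded monotone regression model $S$, with known unequal variances, such that $w^*(S)\le C_\alpha\sqrt{\log\log N}$, while every band that inverts a fixed acceptance region has worst-case expected width at least $\sqrt{\log N}/8$.
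\item[(b)] For every $M\ge16$ there are a polytope $S$ with $N=1$ and one-point submodels $G_1,\dots,G_M$ with the following properties. Every interval valid on $S$ has expected length at least $1/4$ at some $G_i$. For every $\varepsilon>0$, the minimax width on the neighborhood of each $G_i$ of radius $\varepsilon\sqrt{\log M}$ is at most $2\varepsilon$.
\end{enumerate}
\end{theorem}

\section{Application to Regression Kink Design}\label{sec:rkd}

In a sharp regression kink design, the parameter is the change in the slope of the regression function at the kink, divided by the known change in the slope of the policy schedule. Chiang et al.\ (2021) impose continuity at the kink and a nonpositive slope to its right. On a sieve and a finite grid, these restrictions define a polyhedron. So do concavity, bounds on curvature, and bounds on the differences between periods. Let $S$ contain the restrictions that the researcher is willing to maintain.

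Any gain from such restrictions depends on the choice of statistic. Suppose that the statistic has a single row, the one that estimates the kink. Projection then only intersects the conventional interval with the range of values that the restrictions allow. Continuity and monotonicity on one side allow every value, so further rows are needed. Our algorithm selects them.

The submodels can express stronger hypotheses that the researcher finds plausible but does not want to maintain. For example, divide the support into $p$ segments and assign one of $q$ curvature bounds to each. This gives at most $q^p$ nonempty submodels, which are in general not nested.

With one kink we have $N=1$ and $J=0$, so the algorithm has a single stage. Under fixed regressors, normal errors with known variances, and Assumption \ref{assn}, Theorem \ref{thm:main} gives an interval that is valid on $S$ and satisfies
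$$
\sup_{g\in S_i}E_g[\mathrm{wd}(\widehat{CB})]\le C_\alpha\,w^*(S_i)\qquad\text{for every }i.
$$
The radius of the neighborhoods is at most $\sqrt{1+p\log q}$. The constant does not depend on the sieve dimension, the design, the restrictions, or the number of submodels. With $N$ kinks, say one for each state and period, the same statement holds for simultaneous intervals with the additional factor $\{\log\log(16N)\}^{3/2}$.

\section{Conclusion}\label{sec:conclusion}

In the Gaussian model with known covariance, polynomially many linear programs yield a nearly minimax confidence band under any polyhedral shape restrictions. The band also adapts to the neighborhoods of any finite list of polyhedral submodels. No band that inverts a fixed acceptance region has this guarantee.

The result concerns orders of magnitude. We have not optimized the constants, and we do not claim that the algorithm improves on Bonferroni at the values of $N$ and $M$ typical of applications. We also do not know whether the exponent $3/2$ can be reduced. Random designs and unknown error distributions are not covered.

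\appendix
\section*{Appendix}

\section{Proofs for the Results in the Main Text}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The proof uses two lemmas, which are proved in Appendix \ref{app:lemmas}. Assumption \ref{assn} is maintained in both.

\begin{lemma}\label{lem:prune}
Consider pruning at $b\in K$.
(a) A pass at a scale $r\ge\Omega$ ends with $B=\emptyset$.
(b) For every $i$, the scale $r$ of the last pass satisfies
$$
r\le64\,\{4\sigma+d_i(b)/\Lambda\}\,w^*(S_i).
$$
\end{lemma}

By the stopping rule for pruning, $|A_{m+1}|\le e^{L_m/2}$ for $m<J$. By Lemma \ref{lem:prune}(a), $A_{J+1}=\emptyset$. Since $N\le e^{L_0}$, we have $|A_m|\le e^{L_m}$ at every stage.

\begin{lemma}\label{lem:forecast}
Fix $g\in S$ and a stage. Let $\mathcal C$ be either the group of feature tests or the group of submodel tests, and let $\omega$ be their common rate. Define
$$
U=\max\left\{0,\ \max_{c\in\mathcal C}\frac1{n\sigma\omega}\sum_{t=1}^na_{c,t}^T(\beta-b_t)\right\}.
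$$
Then $E_g[U^2]\le C$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part (a).} Fix $g\in S$ and let $\zeta=\|H(Y^{\rm fin}-\beta)\|_\infty$. The matrix $H$ is independent of $Y^{\rm fin}$, and stage $m$ contributes at most $2L_me^{L_m}$ rows. For $x\ge1$, a union bound gives
\begin{equation}\label{eq:tail}
\PP_g(\zeta>x\mid H)\le\sum_m4L_me^{L_m}e^{-x^2z_m^2/2}\le\alpha e^{-(x^2-1)}\sum_m4L_me^{-L_m}\le\alpha e^{-(x^2-1)}.
\end{equation}
If $\zeta\le1$, then $g$ is feasible in \eqref{eq:final}. Taking $x=1$ proves (a).

\emph{Part (b).} Fix $i$ with $w_i=w^*(S_i)<\infty$, and fix $g\in S_i$. Let
$$
\mathcal N=\{\tilde g\in S:\|H(\tilde\beta-\beta)\|_\infty\le1\},\qquad R_m=\sup_{\tilde g\in\mathcal N}\max_{j\in A_m}|\tilde\theta_j-\theta_j|,
$$
where a maximum over the empty set is zero. In particular, $R_{J+1}=0$. If $\tilde g$ is feasible in \eqref{eq:final}, then convexity gives $g+(\tilde g-g)/(1+\zeta)\in\mathcal N$. Hence $\mathrm{wd}(\widehat{CB})\le2(1+\zeta)R_0$. By \eqref{eq:tail}, $E_g[\zeta\mid H]\le2$, so
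\begin{equation}\label{eq:reduce}
E_g[\mathrm{wd}(\widehat{CB})]\le6E_g[R_0].
\end{equation}

We now compare $R_m$ with $R_{m+1}$. Write $L=L_m$, and note that $z_m\le\kappa\sqrt L$ with $\kappa=\sqrt{4+2\log(1/\alpha)}$. Take $\tilde g\in\mathcal N$, $j\in A_m$, and a drawn round $t$. Let $\ell(g)=\theta_j-\lambda_{j,t}^T\theta$. The constraints in \eqref{eq:prune} give
$$
\pm\{\ell(\tilde g)-\ell(g)\}\le u_{j,t}^\pm(\tilde\beta)+u_{j,t}^\mp(\beta)=\Delta_{j,t}(\beta)+(\nabla u_{j,t}^\pm)^T(\tilde\beta-\beta).
$$
By the construction of $H$ and \eqref{eq:output}, the last term is at most $2\sigma z_mr_t/\rho\le2\kappa r_t$. Moreover, $\lambda_{j,t}$ is supported on $A_{m+1}$ and $\|\lambda_{j,t}\|_1\le1$. Therefore
\begin{equation}\label{eq:recursion}
R_m\le R_{m+1}+V_m,\qquad V_m=\max_{j\in A_m}\ \min_{t\text{ drawn}}\Xi_{j,t},\qquad\Xi_{j,t}=\Delta_{j,t}(\beta)+2\kappa r_t\ge0.
\end{equation}

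Let $U_1$ and $U_2$ be the variables in Lemma \ref{lem:forecast} for the feature tests and the submodel tests. If $c$ tests feature $j$, then \eqref{eq:output} gives $\Delta_{j,t}(\beta)/r_t\le1+(4/\rho)\,a_{c,t}^T(\beta-b_t)$. Thus
$$
\frac1n\sum_t\frac{\Xi_{j,t}}{r_t}\le1+2\kappa+4U_1\qquad\text{for all }j\in A_m.
$$
If $c$ tests submodel $i$, the subgradient inequality gives $d_i(b_t)\le d_i(\beta)+2a_{c,t}^T(\beta-b_t)$. Since $g\in S_i$, we have $d_i(\beta)\le2\Lambda$. Lemma \ref{lem:prune}(b) then gives
$$
\frac1n\sum_tr_t\le64w_i(4\sigma+2+2\sigma U_2)\le384\,\sigma w_i(1+U_2).
$$
Put $\Theta=384\,\sigma w_i(1+U_2)(1+2\kappa+4U_1)$. By the Cauchy--Schwarz inequality,
$$
\frac1n\sum_t\sqrt{\Xi_{j,t}}\le\sqrt\Theta\qquad\text{for all }j\in A_m.
$$

Condition on everything that precedes the draws in step 2(c). By Markov's inequality, one uniformly drawn round has $\Xi_{j,t}>x^2\Theta$ with probability at most $1/x$. There are $L$ independent draws and at most $e^L$ features. Hence $V_m>x^2\Theta$ has conditional probability at most $(e/x)^L$. The conditional mean of $V_m$ is therefore at most
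$$
\Theta\left\{e^2+\int_e^\infty2x\,(e/x)^L\,dx\right\}=e^2\left(1+\frac2{L-2}\right)\Theta\le9\Theta.
$$
Lemma \ref{lem:forecast} and the Cauchy--Schwarz inequality now give $E_g[V_m]\le C_\alpha\sigma w_i$. Summing \eqref{eq:recursion} over $m$ and using \eqref{eq:reduce},
$$
E_g[\mathrm{wd}(\widehat{CB})]\le C_\alpha(J+1)\sqrt{J+3}\;w_i.
$$
Since $J+3\le C\log\log(16N)$, this proves (b).

\emph{Part (c).} By Lemma \ref{lem:prune}(a), each pruning makes at most $1+\lceil\log_2\sqrt{L_m}\rceil\le C(J+1)$ passes. A round of stage $m$ thus uses at most $C\{M+N+(J+1)|A_m|\}$ linear programs, each with $O(s)$ variables and constraints. We have $|A_m|\le N$ for all $m$ and $|A_m|\le\sqrt N$ for $m\ge2$, so $\sum_m|A_m|\le CN$. The total number of programs is at most $Cn(J+1)(N+M)$, where $n\le Ck\Lambda^2$ and $J+1\le C\Lambda^2$. Finally, $H$ has at most $2\sum_mL_m|A_m|\le CN\log(eN)$ rows.
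\end{proof}

\subsection{Proof of Corollary \ref{cor:norm}}

\begin{proof}
The unit ball of the dual norm has a $1/2$-net $\{\phi_l\}$ with at most $5^N$ elements, and
$$
\|\theta\|/2\le\max_l|\phi_l^T\theta|\le\|\theta\|.
$$
Apply Theorem \ref{thm:main} to the features $\phi_l^T\theta$, with the whole model as the only submodel. The vectors $\theta$ whose features lie in $\widehat{CB}$ form a valid region of diameter at most $2\,\mathrm{wd}(\widehat{CB})$. Conversely, projecting any valid region gives a valid band for these features, with width at most the diameter of the region. It remains to note that $\log\log(16\cdot5^N)\le C\log(N+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We use a standard computation. Let $e_1,\dots,e_q$ be orthonormal, with $q\ge16$, and let $|x|=\sqrt{\log q}/2$. The uniform mixture of the laws $N(xe_l,I)$ has $\chi^2$-divergence $(e^{x^2}-1)/q\le q^{-3/4}$ from $N(0,I)$. Their total variation distance is therefore at most $q^{-3/8}/2\le1/4$.

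\emph{Part (a).} Let $a=\sqrt{\log N}$, and consider regression values $0\le\gamma_0\le\gamma_1\le\dots\le\gamma_{2N}\le a$. The odd positions are observed with standard deviation $1$, and the even positions with standard deviation $1/a$. Thus $\beta_{2j-1}=\gamma_{2j-1}$ and $\beta_{2j}=a\gamma_{2j}$. The features are $\theta_j=\gamma_{2j-1}$.

For the lower bound, let $g^{(j)}$ equal $0$ up to position $2j-1$ and equal $a$ afterwards. Raising its value at position $2j-1$ to $a/2$ gives another element of $S$. Under $g^{(j)}$, write $Z=Y-\beta$. The band has width at least $a/2$ whenever both $Z$ and $Z-(a/2)e_{2j-1}$ belong to $\mathcal A$, where $e_{2j-1}$ is a coordinate vector. Averaged over $j$, this event has probability at least $1-2\alpha-1/4\ge1/4$. Hence the expected width is at least $a/8$ at some $g^{(j)}$.

For the upper bound, let $\hat\gamma_{2j}=Y_{2j}/a$ and $\delta=a^{-1}\sqrt{2\log\{4(N+1)/\alpha\}}\le C_\alpha$. Call $j$ steep if $\hat\gamma_{2j}-\hat\gamma_{2j-2}>2\delta+1$. For steep $j$, report $Y_{2j-1}\pm\sqrt{2\log(4a/\alpha)}$. For the other $j$, report $[\hat\gamma_{2j-2}-\delta,\hat\gamma_{2j}+\delta]$, whose length is at most $4\delta+1$. The width of this band is at most $C_\alpha\sqrt{\log\log N}$.

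With probability at least $1-\alpha/2$, all the errors $|\hat\gamma_{2j}-\gamma_{2j}|$ are at most $\delta$. On this event, the intervals of the second kind cover by monotonicity. Also, each steep $j$ has $\gamma_{2j}-\gamma_{2j-2}>1$, so at most $a$ indices are steep. The odd observations are independent of the even ones, so the conditional probability that some steep interval fails is at most $\alpha/2$. The band is therefore valid.

\emph{Part (b).} Let $a=\sqrt{\log M}/2$, and take
$$
S=\Big\{(\beta,\theta)\in\R_+^M\times\R_+:\ a^{-1}\textstyle\sum_l\beta_l+\theta\le1\Big\},\qquad G_i=\{(ae_i,0)\}.
$$
Both $(0,0)$ and $(0,1)$ belong to $S$. When $\beta=0$, a valid interval thus contains both $0$ and $1$ with probability at least $1/2$. By the mixture bound, it does so with probability at least $1/4$ at some $G_i$. On the other hand, $|\beta-ae_i|\le2\varepsilon a$ implies $\beta_i/a\ge1-2\varepsilon$, and so $\theta\le2\varepsilon$. The fixed interval $[0,2\varepsilon]$ is valid on this neighborhood.
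\end{proof}

\section{Proofs for the Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:prune}}

\begin{proof}
\emph{Step 1: each index added to $B$ has a witness.} Write $h^\pm=\nabla u^\pm$ and eliminate the intercepts in \eqref{eq:prune}. Its value, taken to be $+\infty$ if it is infeasible, is
$$
\min_{\lambda,h^+,h^-}\ \sup_{g,g'\in S}\left\{\theta_j-\theta_j'-\lambda^T(\theta-\theta')-(h^+)^T(\beta-b)-(h^-)^T(\beta'-b)\right\}.
$$
The objective is affine in each of the two groups of variables, both domains are convex, and the first is compact. By the minimax theorem (Sion, 1958), the value equals
$$
\sup_{g,g'\in S}\left\{\theta_j-\theta_j'-\max_{l\in B}|\theta_l-\theta_l'|-\frac r\rho\big(\nu(\beta-b)+\nu(\beta'-b)\big)\right\}.
$$
If $j$ is added to $B$, some pair $g,g'$ makes this expression larger than $r$. Let $\mu=\nu(\beta-b)+\nu(\beta'-b)$, and choose $g_0\in S$ with mean $b$. Contract $g$ and $g'$ toward $g_0$ by the factor $(1+\mu/\rho)^{-1}$. This gives two points of $T$. The difference $x^j$ of their $\theta$-components satisfies
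\begin{equation}\label{eq:witness}
\Omega\ \ge\ x_j^j\ >\ r+\max_{l\text{ added before }j}|x_l^j|.
\end{equation}
This is impossible if $r\ge\Omega$, which proves (a).

\emph{Step 2: contraction into $S_i$.} Assume $w_i=w^*(S_i)<\infty$, since (b) is trivial otherwise. Put $f=4\sigma+d_i(b)/\Lambda$, and choose $g_1\in G_i$ with $\nu(b-\beta_1)=d_i(b)$. Define
$$
\Pi(g)=g_1+(g-g_1)/f,\qquad b'=\beta_1+(b-\beta_1)/f.
$$
Since $\rho\le4\sigma\Lambda$, we have $\{d_i(b)+\rho\}/f\le\Lambda$. Hence $\Pi(T)\subset S_i$. The means of the points of $\Pi(T)$ are within distance $\rho/f\le\sqrt L/4$ of $b'$.

\emph{Step 3: a bound on $\Omega$.} Take $g,g'\in T$ that attain $\Omega$. The points $\Pi(g)$ and $\Pi(g)+\{\Pi(g')-\Pi(g)\}/\sqrt L$ lie in $S_i$. Their means are within distance $1/2$, so the total variation distance between the two laws is at most $1/4$. Under the first law, a band valid on $S_i$ contains both $\theta$-components with probability at least $1-2\alpha-1/4\ge1/4$. These components are $\Omega/(f\sqrt L)$ apart. Therefore
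\begin{equation}\label{eq:Omega}
\Omega/\sqrt L\le4fw_i.
\end{equation}
For $L=16$ this gives $r=\Omega\le16fw_i$ and proves (b). From now on, let $L\ge32$.

\emph{Step 4: a packing bound.} Let $r>32fw_i$. There is a band valid on $S_i$ whose expected width on $S_i$ is at most $r/(32f)$. Suppose that $g^1,\dots,g^P\in T$ have $\theta$-components that are pairwise more than $r/8$ apart in the supremum norm. Let $\mathcal E_l$ be the event that this band contains the $\theta$-component of $\Pi(g^l)$ and has width at most $r/(8f)$. These events are disjoint. Under $\Pi(g^l)$, the event $\mathcal E_l$ has probability at least $1-\alpha-1/4\ge1/2$.

Let $\PP'$ denote probability when $Y\sim N(b',I_k)$. By Step 2, the likelihood ratio of $\Pi(g^l)$ to $\PP'$ has second moment at most $e^{L/16}$ under $\PP'$. The Cauchy--Schwarz inequality gives $1/4\le e^{L/16}\,\PP'(\mathcal E_l)$. Summing over $l$ yields $P\le4e^{L/16}$. Take a maximal such family. Every $\theta$-component of a point of $T$ is then within $r/8$ of one of at most $4e^{L/16}$ centers.

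\emph{Step 5: counting $B$.} Consider a pass with $r>32fw_i$ and $r\ge\Omega/\sqrt L$. By \eqref{eq:witness}, the numbers $x_j^j$ for $j\in B$ lie in $(r,r\sqrt L]$. Cover this interval by at most $2\sqrt L$ intervals of length $r/2$. Label each $j\in B$ by an interval that contains $x_j^j$ and by the ordered pair of centers closest to its two witness points.

Suppose that $l$ was added before $j$ and has the same label. Since the centers agree, $\|x^l-x^j\|_\infty\le r/2$. Since the intervals agree, \eqref{eq:witness} gives
$$
x_l^l-x_l^j>x_l^l-x_j^j+r\ge r/2,
$$
a contradiction. The labels are therefore distinct, and
$$
|B|\le32\sqrt L\,e^{L/8}\le e^{L/2}/L,
$$
where the last inequality holds for $L\ge32$.

Pruning thus stops no later than the first scale that exceeds $32fw_i$. By \eqref{eq:Omega} the scales start at or below $4fw_i$, and they double at each pass. The last scale is at most $64fw_i$.
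\end{proof}

\subsection{Proof of Lemma \ref{lem:forecast}}

\begin{proof}
By construction, $|a_{c,t}|\le1$ and $1\le\omega_c\le4\Lambda$. Hence $|v_t|\le1$ and $|v_t-\psi_t|\le3$. Since $\beta\in K$, we have $|b_t-y_t|\le d(y_t)\le2|y_t-\beta|$, and so
\begin{equation}\label{eq:distance}
|b_t-\beta|\le3|y_t-\beta|\le3\,(D+|y_1-\beta|).
\end{equation}

\emph{Step 1: a poor starting point.} Write $y_1=\beta+\sigma Z$ and $\mathcal E=\{|Z|\le2\sqrt k\}$. Gaussian concentration gives $\PP(\mathcal E^c)\le e^{-k/2}$. On $\mathcal E^c$, \eqref{eq:distance} implies $U\le6|Z|$. Therefore
$$
E[U^2\,1_{\mathcal E^c}]\le36\,(E|Z|^4)^{1/2}e^{-k/4}\le C.
$$
For the rest of the proof, condition on $Y^{\rm init}$ and on all earlier stages, and suppose that $\mathcal E$ holds. Then $\beta$ lies in the ball onto which the algorithm projects, and $|b_t-\beta|\le6D$.

\emph{Step 2: a deterministic bound.} The subgradient inequality gives $0=d(\beta)\ge d(y_t)+\psi_t^T(\beta-y_t)$. Hence
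$$
v_t^T(\beta-b_t)\le v_t^T(\beta-y_t)+d(y_t)\le(v_t-\psi_t)^T(\beta-y_t).
$$
Put $\eta=D/(3\sqrt n)$. Projection onto the ball does not increase the distance to $\beta$, so
$$
|y_{t+1}-\beta|^2\le|y_t-\beta|^2-2\eta\,(v_t-\psi_t)^T(\beta-y_t)+9\eta^2.
$$
Summing over $t$ gives
\begin{equation}\label{eq:regret}
\sum_{t=1}^nv_t^T(\beta-b_t)\le\frac{D^2}{2\eta}+\frac{9\eta n}2=3D\sqrt n.
\end{equation}

\emph{Step 3: the total weight.} Let $W_t=\sum_cW_{c,t}$, where the sum runs over both groups of tests. A group with rate $\omega$ has at most $e^{\omega^2}$ members, so $W_0\le2$. Define
$$
x_{c,t}=\frac{\omega_c}{n\sigma}a_{c,t}^T(\beta-b_t),\qquad\xi_{c,t}=\frac{\omega_c}{n\sigma}a_{c,t}^T(X_t-\beta),\qquad\bar x_t=\frac{\sum_cW_{c,t-1}x_{c,t}}{W_{t-1}}.
$$
By the choice of $n$, $|x_{c,t}|\le48\Lambda\sqrt k/n\le n^{-1/2}$. By \eqref{eq:regret},
$$
\sum_t\bar x_t=\frac{4\Lambda}{n\sigma}\sum_tv_t^T(\beta-b_t)\le24\Lambda\sqrt{k/n}\le\frac12.
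$$
Given $X_1,\dots,X_{t-1}$, the quantities $b_t$, $a_{c,t}$ and $W_{c,t-1}$ are fixed, and $\xi_{c,t}$ is centered normal with variance at most $\omega_c^2/n$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$
E[W_t\mid X_1,\dots,X_{t-1}]\le\sum_cW_{c,t-1}e^{x_{c,t}}\le W_{t-1}\,e^{\bar x_t+1/n}.
$$
Thus $W_t\exp\{-\sum_{l\le t}(\bar x_l+1/n)\}$ is a supermartingale. Since $\sum_{t\le n}(\bar x_t+1/n)\le3/2$, it follows that $E[W_n]\le2e^{3/2}<9$.

\emph{Step 4: the tail of $U$.} If $\mathcal C$ is empty, then $U=0$. Otherwise, for $c\in\mathcal C$, put $\xi_c=\sum_t\xi_{c,t}$. Iterated conditioning gives $E[e^{-\xi_c}]\le e^{\omega^2/2}$. The update rule gives
$$
\sum_tx_{c,t}=\log W_{c,n}+\tfrac32\omega^2-\xi_c.
$$
By the Cauchy--Schwarz inequality and $|\mathcal C|\le e^{\omega^2}$,
$$
E\Big[\max_{c\in\mathcal C}\exp\Big(\tfrac12\sum_tx_{c,t}\Big)\Big]\le e^{3\omega^2/4}\,\big(E[W_n]\big)^{1/2}\Big(\sum_{c\in\mathcal C}E[e^{-\xi_c}]\Big)^{1/2}\le3e^{3\omega^2/2}.
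$$
Now $\omega^2U$ is the positive part of $\max_{c\in\mathcal C}\sum_tx_{c,t}$. For $u\ge3$, Markov's inequality and $\omega\ge1$ give
$$
\PP(U>u)\le3e^{-\omega^2(u-3)/2}\le3e^{-(u-3)/2}.
$$
The conditional second moment of $U$ on $\mathcal E$ is thus bounded by an absolute constant. Together with Step 1, this proves the lemma.
\end{proof}

\section*{References}
\begin{description}\small
\item Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\item Artstein, S., V. Milman, S. Szarek and N. Tomczak-Jaegermann (2004). On convexified packing and entropy duality. \emph{Geometric and Functional Analysis} 14, 1134--1141.
\item Ben-Tal, A. and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research} 26, 193--205.
\item Cai, T. T. and M. G. Low (2004). An adaptation theory for nonparametric confidence intervals. \emph{Annals of Statistics} 32, 1805--1840.
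\item Cai, T. T., M. G. Low and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics} 41, 722--750.
\item Chiang, H. D., K. Kato, Y. Sasaki and T. Ura (2021). Linear programming approach to nonparametric inference under shape restrictions: with an application to regression kink designs. arXiv:2102.06586.
\item Cutkosky, A. and F. Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. \emph{Conference on Learning Theory}.
\item Datta, A. (P.), S. Mukherjee and B. Sen (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.
\item Davies, P. L., A. Kovac and M. Meise (2009). Nonparametric regression, confidence regions and regularization. \emph{Annals of Statistics} 37, 2597--2625.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.
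\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9, 423--449.
\item Freund, Y. and R. E. Schapire (1999). Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior} 29, 79--103.
\item Freyberger, J. and J. L. Horowitz (2015). Identification and shape restrictions in nonparametric instrumental variables estimation. \emph{Journal of Econometrics} 189, 41--53.
\item Juditsky, A. and A. Nemirovski (2020). On polyhedral estimation of signals via indirect observations. \emph{Electronic Journal of Statistics} 14, 458--502.
\item Neykov, M. (2025). Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.
\item Noarov, G., R. Ramalingam, A. Roth and S. Xie (2023). High-dimensional prediction for sequential decision making. arXiv:2310.17651.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 171--176.
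\item Vovk, V., A. Takemura and G. Shafer (2005). Defensive forecasting. \emph{International Workshop on Artificial Intelligence and Statistics}.
\item Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{International Conference on Machine Learning}.
\end{description}

\end{document}
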